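# Learning a Union of K Sparsifying Transforms from Random k-Space Samples: The Exact Sampling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing estimates an image and a sparse model for its patches from the same undersampled measurements. In this work, we ask how many measurements the model alone requires. We consider one image with $p$ pixels and a spread-out spectrum, each of whose patches is $s$-sparse under one of $K$ unknown unitary transforms. We show that
$$\Theta\big(p^{\,1-\frac{1}{2K(s+1)}}\big)$$
uniformly random k-space samples are necessary and sufficient to learn $K$ transforms with small sparsification error, whereas reconstructing the image requires order $p$ samples. The upper bound holds for every patch stride and assumes no probabilistic model for the image. The lower bound holds for noiseless data. It is exact for non-overlapping patches, and for overlapping patches when the sparsity level and patch size are large enough. In the remaining cases with $K\ge3$, it holds with $K-1$ in place of $K$. We also show that the penalized learning objective can be minimized to any fixed tolerance from polynomially fewer than $p$ samples, uniformly in $K$.

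## I. Introduction

Sparse models that adapt to the data are widely used in image reconstruction. In magnetic resonance imaging (MRI), such a model is often learned from the very scan that is being reconstructed. A richer model then describes the image better, but it must be estimated from the same few measurements. We quantify this trade-off for the union of transforms model.

### A. Blind Compressed Sensing

Compressed sensing MRI recovers an image from a subset of its Fourier (k-space) coefficients by exploiting sparsity in a fixed transform [2]. In blind compressed sensing (BCS), the sparse model is also unknown [3]. Ravishankar and Bresler [1] proposed a BCS method in which each image patch is assigned to one of $K$ learned unitary transforms, following the model of [4].

In their experiments, reconstruction quality first improves with $K$ and then declines. They attribute the decline in part to the difficulty of learning a rich model from limited measurements [1, Sec. V-D]. This raises the question studied here: *how many k-space samples does it take to learn $K$ transforms?*

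Counting parameters does not answer it. For $n$-pixel patches the model has $O(Kn^2)$ parameters, whatever the image size. However, every k-space sample mixes all the patches, and the samples may be too few to recover them.

### B. Contributions

We show that the answer is $\Theta(p^{1-1/T})$, where $T=2K(s+1)$. Two facts combine to produce this exponent.

The first concerns sampling. Patch moments of order $t$ can be estimated from $m\gg p^{1-1/t}$ random k-space samples of a fixed image (Lemma 1). Conversely, for the images in our lower bound, a difference that first appears at order $T$ is undetectable when $m\ll p^{1-1/T}$ (Lemmas 3 and 4).

The second concerns the model. Patch moments of order $T$ always suffice to find a sparsifying union. Moments of lower order do not: two patch distributions can agree through order $T-1$ although no union of fewer than $2K$ transforms sparsifies both (Lemma 2).

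Thus the model can be learned from polynomially fewer samples than the image, and the saving shrinks at a precise rate as transforms are added.

### C. Relation to Recent Works

The guarantees in [1] concern convergence to partial minimizers. The recovery analysis in [5] assumes fully observed training signals.

Identifiability from incomplete data has been studied under structural constraints on the dictionary [3], with several sensing operators [6], [7], and under group invariance [7]. Tachella, Chen and Davies [7] show that invariance does not identify a general model when the operator is equivariant, as Fourier sampling is for translations. They leave sample complexity aside. We consider one image and one random mask, and learn only a model for the patches.

Higher-order statistics have been estimated from compressive measurements in [8], [9]. The closest work known to us is that of Fan, Shen, Wang and Wu [10]. They estimate the prior of independent scalar regression coefficients by the method of moments, with sublinear sample complexity and a matching nonparametric lower bound. Our upper bound concerns a deterministic image with overlapping patches. Our lower bound uses noiseless data and patches that obey the model exactly. To our knowledge, the exponent for a union of transforms is new.

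Several ingredients are classical. We use inverse probability weighting [11] and Hoeffding's decomposition [12]. Polynomials that vanish on the support of the data are used for unions of subspaces in [13] and for finite mixtures in [14]. Lower bounds by moment matching go back at least to [15], and Lemma 3 is a variant of Lindeberg's replacement argument.

### D. Organization

Section II formulates the learning problems, and Section III describes the estimators. Section IV states the main results. Section V concludes. All proofs appear in the appendices.

## II. Problem Formulations

### A. Patches and Measurements

An image is a function $x:\mathbb Z_L^2\to\mathbb C$ with $p=L^2$ pixels. Patches have size $d\times d$, with $d\ge2$ and $n=d^2$, and wrap around the boundary. Let $\mathcal S=\{0,\dots,d-1\}^2$ and
$$(P_jx)(u)=x(j+u),\qquad u\in\mathcal S .$$
The position $j$ ranges over the $N=p/r^2$ points of $(r\mathbb Z_L)^2$, where the stride $r$ divides $d$. We assume that $2d$ divides $L$.

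Let $y=Fx$ be the unitary discrete Fourier transform (DFT) of $x$. We observe a mask $\Omega$ and the values $y(\omega)$ for $\omega\in\Omega$. Under *random sampling*, each frequency is included independently, with a known probability $\rho_\omega>0$. *Uniform sampling with $m$ samples* means $\rho_\omega=m/p$, where $1\le m\le p$.

### B. Learning a Union of Transforms

Fix $1\le s<n$. For a union $\mathcal W=\{W_k\}_{k=1}^K$ of unitary $n\times n$ matrices, define the sparsification errors of a patch and of an image by
$$\varepsilon(\mathcal W,z)=\min_{k}\min_{\|b\|_0\le s}\|W_kz-b\|_2^2,\qquad \mathcal E(\mathcal W,x)=\frac1N\sum_j\varepsilon(\mathcal W,P_jx).$$
The first problem is to solve
$$\text{(P1)}\qquad \min_{\mathcal W}\ \mathcal E(\mathcal W,x)$$
using only the measurements. The error is evaluated on the true image.

Throughout, $Q=K(s+1)$ and $T=2Q\ge4$. Let $\mathcal X_p$ be the set of images for which (P1) has value zero and
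$$\frac1p\sum_v|x(v)|^{2T}\le1, \tag{1}$$
$$\frac1p\sum_\omega|y(\omega)|^4\le1. \tag{2}$$
Condition (1) fixes the scale and holds for every image bounded by one. Condition (2) says that the spectrum is spread out. Some such condition is needed, since a uniform mask usually misses a pure sinusoid altogether.

### C. The Penalized Formulation

The regularizer of [1] uses an $\ell_0$ penalty with weight $\eta^2$. Minimizing it over the sparse codes and clusters gives the second problem,
$$\text{(P2)}\qquad\min_{\mathcal W}\ \zeta(\mathcal W,x),\qquad \zeta(\mathcal W,x)=\frac1N\sum_j\phi_{\mathcal W}(P_jx),$$
where $\phi_{\mathcal W}(z)=\min_k\sum_i\min\{|(W_kz)_i|^2,\eta^2\}$.

## III. Algorithms and Properties

### A. Algorithms

Both algorithms have two steps, and neither reconstructs the image.

*1) Moment Estimation Step.* Write $x=\sum_\omega f_\omega$, where
$$f_\omega=c_\omega\chi_\omega,\qquad c_\omega=p^{-1/2}y(\omega),\qquad \chi_\omega(v)=e^{2\pi i\,\omega\cdot v/L}.$$
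Consider a monomial $q(z)=\prod_{a=1}^h z^{[a]}(u_a)$. Here the superscript $[a]$ denotes either complex conjugation or no operation. The corresponding patch moment is
$$M_q=\frac1N\sum_jq(P_jx)=\sum_{\omega_1,\dots,\omega_h}\Gamma(\omega_1,\dots,\omega_h),\qquad \Gamma=\frac1N\sum_j\prod_{a=1}^h f_{\omega_a}^{[a]}(j+u_a).$$
With $\tau_\omega=\mathbf 1\{\omega\in\Omega\}/\rho_\omega$, we estimate it by
$$\hat M_q=\sum_{\omega_1,\dots,\omega_h}\Gamma(\omega_1,\dots,\omega_h)\prod_{\omega\in\{\omega_1,\dots,\omega_h\}}\tau_\omega . \tag{3}$$
The product counts each distinct frequency once. Hence $\hat M_q$ is unbiased and uses only observed data. We extend $M_q$ and $\hat M_q$ linearly to polynomials $q$.

*2) Transform Estimation Step.* For (P1), define the polynomial of degree $T$
$$g_{\mathcal W}(z)=\prod_{k=1}^K\ \sum_{|I|=s+1}\ \prod_{i\in I}|(W_kz)_i|^2, \tag{4}$$
where $I$ ranges over subsets of $\{1,\dots,n\}$. It is nonnegative, and it vanishes exactly when some $W_kz$ is $s$-sparse. **Algorithm A1** returns a minimizer $\hat{\mathcal W}$ of $\operatorname{Re}\hat M_{g_{\mathcal W}}$.

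For (P2), we use Jackson's theorem [16]. For each $t\ge1$, it provides a bounded linear operator from continuous functions on $[-1,1]^{2n}$ to real polynomials of degree at most $t$. The uniform error on $\Lambda$-Lipschitz functions is at most $C_n\Lambda/t$. Identifying $\mathbb C^n$ with $\mathbb R^{2n}$, let $q_{\mathcal W}$ be the approximation of $\phi_{\mathcal W}$. **Algorithm A2** returns a minimizer of $\operatorname{Re}\hat M_{q_{\mathcal W}}$.

### B. Computational Costs

Let $\kappa_i(\tau)$ be the $i$th cumulant of a Bernoulli variable with mean $\tau$, regarded as a polynomial in $\tau$. The moment-cumulant formula rewrites (3) as
$$\hat M_q=\sum_{\mathcal P}\frac1N\sum_j\prod_{I\in\mathcal P}\Big(\sum_{\omega\in\Omega}\kappa_{|I|}(\tau_\omega)\prod_{a\in I}f^{[a]}_\omega(j+u_a)\Big),$$
where $\mathcal P$ ranges over the partitions of $\{1,\dots,h\}$. One FFT evaluates each inner sum for all $j$. For fixed patch size and degree, the first step therefore costs $O(p\log p)$. The second step is a nonconvex problem whose size does not depend on $p$. We assume that it is solved exactly.

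## IV. Sample Complexity Properties

### A. Notations

The parameters $n,K,s,r$ are fixed while $p$ grows. Positive constants $c,C$ depend only on these parameters, unless subscripts indicate otherwise. For random sampling, define the *effective undersampling factor* $R\ge1$ by
$$R^2=\max\Big\{1,\ \frac1p\sum_{\omega:\,\rho_\omega<1}\frac{|y(\omega)|^4}{\rho_\omega^2}\Big\}. \tag{5}$$
Under (2) and uniform sampling, $R\le p/m$. Frequencies that are always sampled do not enter (5), so this definition also accommodates images whose energy is concentrated in a fully sampled center of k-space.

The minimax error for uniform sampling is
$$\operatorname{Risk}(p,m)=\inf_{\hat{\mathcal W}}\ \sup_{x\in\mathcal X_p}\mathbb E\,\mathcal E(\hat{\mathcal W},x),$$
where the infimum is over all estimators that return $K$ unitary transforms.

### B. Main Results

**Theorem 1.** *For every stride, every choice of sampling probabilities, and every image satisfying (1), Algorithm A1 satisfies*
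$$\mathbb E\,\mathcal E(\hat{\mathcal W},x)\le C\Big(\frac{R}{p^{1/T}}\Big)^{1/2}+C\Big(\min_{\mathcal W}\mathcal E(\mathcal W,x)\Big)^{1/T}.$$

The converse is exact under the following condition:

**(H)** Either $r=d$, or both $s\ge11$ and $d\ge2s^3$.

**Theorem 2.** *Assume (H). There is $c>0$ such that, for all large $p$, every estimator returning at most $2K-1$ unitary transforms has*
$$\sup_{x\in\mathcal X_p}\mathbb E\,\mathcal E(\hat{\mathcal W},x)\ge c$$
*in each of the following cases:*

*(i) the sampling is uniform and $m\le c\,p^{1-1/T}$;*

*(ii) the mask is arbitrary, is chosen independently of the image, and has at most $c\,p^{1-1/(T-1)}$ elements.*

*If (H) fails and $K\ge3$, the same holds for estimators returning $K$ transforms, with $T$ replaced by $2(K-1)(s+1)$ in (i) and (ii).*

The following corollaries are immediate.

**Corollary 1.** *Assume (H). For every sufficiently small fixed $\epsilon>0$, the least integer $m$ with $\operatorname{Risk}(p,m)\le\epsilon$ is $\Theta\big(p^{1-1/(2K(s+1))}\big)$.*

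**Corollary 2.** *Assume (H), and let the undersampling factor be $p/m=p^\alpha$ with $0<\alpha<1$. The risk tends to zero if $K<\frac1{2\alpha(s+1)}$. It stays bounded away from zero if $K>\frac1{2\alpha(s+1)}$.*

Corollary 2 gives the number of transforms that can be learned at a given undersampling factor. The next result shows that the image itself cannot be recovered in this regime.

**Proposition 1.** *Under uniform sampling with $m\le p/(16n)$ and $p$ large, every image estimator $\hat x$ has $\sup_{x\in\mathcal X_p}\mathbb E\|\hat x-x\|_2^2\ge cp$.*

Our last result assumes no sparse model for the image.

**Theorem 3.** *Let $t\ge2$, $\|x\|_\infty\le1$ and $R^t\le p$. For every stride and every $K$, Algorithm A2 with degree $t$ satisfies*
$$\mathbb E\,\zeta(\hat{\mathcal W},x)-\min_{\mathcal W}\zeta(\mathcal W,x)\le \frac{C_n\eta}{t}+C_{n,t,\eta}\Big(\frac{R^t}{p}\Big)^{1/4}.$$

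These constants do not depend on $K$. For bounded images satisfying (2), a tolerance $\epsilon$ in (P2) is therefore reached with $O(p^{1-1/t})$ uniform samples, where $t=O(1/\epsilon)$. Thus $K$ determines the exponent needed to drive the error to zero, while any fixed tolerance can be met with a sublinear exponent that works for all $K$.

### C. Limitations and Extensions

The exponent is a worst-case quantity, and particular images may be easier. The constants grow rapidly with $n$, $K$ and $s$. The results therefore do not predict the best $K$ at clinical image sizes, and they do not analyze the block coordinate descent method of [1].

Three gaps remain. For the best designed mask, under (H), our bounds place the exponent between $1-1/(T-1)$ and $1-1/T$. Without (H), the lower bound for $K\ge3$ loses one transform, and we prove none for $K\le2$. Finally, our upper bounds do not cover Cartesian line sampling, where the sampled frequencies are dependent.

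## V. Conclusions

We determined the number of uniformly random k-space samples needed to learn a union of sparsifying transforms from one image. It is governed by the order $2K(s+1)$ of the patch moments needed to find such a union. For every fixed $K$, learning the model takes polynomially fewer samples than reconstructing the image. Whether designed or adaptive masks can lower the exponent remains open.

## Appendix A: Proofs of Theorems 1 and 3

**Lemma 1.** *Let $t\ge2$, $p^{-1}\sum_v|x(v)|^{2t}\le1$ and $R^t\le p$. Every monomial $q$ of degree at most $t$ satisfies*
$$\mathbb E|\hat M_q-M_q|\le C_{n,t}(R^t/p)^{1/4}.$$

*Proof.* Let $\beta_\omega=\operatorname{Var}\tau_\omega=1/\rho_\omega-1$ and $\alpha_\omega=\beta_\omega|c_\omega|^2$. Parseval's identity gives $|c_\omega|\le1$. By (5) and Cauchy–Schwarz,
$$\sum_\omega\alpha_\omega^2\le\frac{R^2}p,\qquad\sum_\omega\alpha_\omega|c_\omega|^2\le\frac{R^2}p,\qquad\sum_\omega\alpha_\omega\le R. \tag{6}$$

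Substitute $\tau_\omega=1+(\tau_\omega-1)$ in (3). The products $\prod_{\theta\in S}(\tau_\theta-1)$ are orthogonal for distinct sets $S$ of frequencies. Hence
$$\mathbb E|\hat M_q-M_q|^2=\sum_{S\ne\emptyset}|D_S|^2\prod_{\theta\in S}\beta_\theta,\qquad D_S=\sum_{\{\omega_1,\dots,\omega_h\}\supseteq S}\Gamma(\omega_1,\dots,\omega_h).$$

Let $S=\{\theta_1,\dots,\theta_l\}$. For each $\theta_i$, apply the inclusion-exclusion identity
$$\mathbf 1\{\theta_i\in\{\omega_1,\dots,\omega_h\}\}=\sum_{I\ne\emptyset}(-1)^{|I|-1}\prod_{a\in I}\mathbf 1\{\omega_a=\theta_i\}.$$
This writes $D_S$ as a signed sum of at most $C_t$ terms, indexed by disjoint nonempty sets $I_1,\dots,I_l\subseteq\{1,\dots,h\}$. In each term, the unconstrained frequencies sum back to the image. The term therefore has modulus
$$\prod_i|c_{\theta_i}|^{|I_i|}\ \Big|\gamma\Big(\sum_ie_i\theta_i\Big)\Big|,\qquad\gamma(\theta)=\frac1N\sum_j\chi_\theta(j)\prod_{a\notin\bigcup_i I_i}x^{[a]}(j+u_a).$$
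Here $e_i$ is the number of unconjugated factors in $I_i$ minus the number of conjugated ones. By Parseval's and Hölder's inequalities,
$$\sum_\theta|\gamma(\theta)|^2\le p^2/N^2\le n^2.$$

It remains to bound, for each choice of $I_1,\dots,I_l$, the sum
$$\sum_{\theta_1,\dots,\theta_l}\Big|\gamma\Big(\sum_ie_i\theta_i\Big)\Big|^2\prod_i\alpha_{\theta_i}|c_{\theta_i}|^{2|I_i|-2}.$$
There are three cases.

1. Some $|I_i|\ge2$. Then $l\le t-1$. Using $|\gamma|\le n$ and (6), the sum is at most $n^2(R^2/p)R^{l-1}\le n^2R^t/p$.
2. All $I_i$ are singletons and $l\ge2$. Then $e_i=\pm1$. For fixed $\theta_3,\dots,\theta_l$ and fixed $\sum_ie_i\theta_i$, Cauchy–Schwarz bounds the sum of $\alpha_{\theta_1}\alpha_{\theta_2}$ by $R^2/p$. The total is at most $n^2R^l/p$.
3. $l=|I_1|=1$. The sum is at most $n^2\max_\omega\alpha_\omega\le n^2R/\sqrt p$.

Since $t\ge2$ and $1\le R^t\le p$, each bound is at most $n^2(R^t/p)^{1/2}$. Taking square roots finishes the proof. ∎

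*Proof of Theorem 1.* By (1), $N^{-1}\sum_j\|P_jx\|_2^{2T}\le C$. In particular $\mathcal E\le C$, so we may assume $R^T\le p$.

Let $\varepsilon_k$ be the energy of $W_kz$ outside its $s$ largest entries. The $(s+1)$st largest squared magnitude is at least $\varepsilon_k/n$. Also, every set $I$ in (4) contains an entry outside the $s$ largest. So the $k$th factor of (4) lies between $(\varepsilon_k/n)^{s+1}$ and $\varepsilon_k\|z\|_2^{2s}$. Since $\varepsilon_k\le\|z\|_2^2$,
$$\big(\varepsilon(\mathcal W,z)/n\big)^Q\le g_{\mathcal W}(z)\le\varepsilon(\mathcal W,z)^{1/2}\|z\|_2^{T-1}.$$
Averaging over patches, Jensen's inequality and Cauchy–Schwarz give
$$\big(\mathcal E(\mathcal W,x)/n\big)^Q\le M_{g_{\mathcal W}}\le C\,\mathcal E(\mathcal W,x)^{1/2}. \tag{7}$$

The coefficients of $g_{\mathcal W}$ are bounded uniformly in $\mathcal W$. By Lemma 1, the quantity $\Delta=\sup_{\mathcal W}|\hat M_{g_{\mathcal W}}-M_{g_{\mathcal W}}|$ has mean at most $C(R^T/p)^{1/4}$. The definition of $\hat{\mathcal W}$ gives $M_{g_{\hat{\mathcal W}}}\le\min_{\mathcal W}M_{g_{\mathcal W}}+2\Delta$. Combining this with (7) and Jensen's inequality,
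$$\mathbb E\,\mathcal E(\hat{\mathcal W},x)\le C\Big[\min_{\mathcal W}\mathcal E(\mathcal W,x)^{1/2}+(R^T/p)^{1/4}\Big]^{1/Q}.$$
The theorem follows because $T=2Q$. ∎

*Proof of Theorem 3.* For every $K$, the function $\phi_{\mathcal W}$ is bounded by $n\eta^2$ and is $2\eta\sqrt n$-Lipschitz. Hence $|M_{q_{\mathcal W}}-\zeta(\mathcal W,x)|\le C_n\eta/t$. The polynomial $q_{\mathcal W}$ is bounded on the cube, so its coefficients are at most $C_{n,t,\eta}$. Lemma 1 now gives
$$\mathbb E\sup_{\mathcal W}|\hat M_{q_{\mathcal W}}-\zeta(\mathcal W,x)|\le C_n\eta/t+C_{n,t,\eta}(R^t/p)^{1/4}.$$
The excess cost of $\hat{\mathcal W}$ is at most twice this supremum. ∎

## Appendix B: Proof of Theorem 2

We construct two random images that no single union sparsifies, and show that their measurements are nearly indistinguishable. Put $D=s+1$.

### A. Two Patch Distributions

For a set $E\subseteq\mathcal S$ of $D$ pixels, let $\iota:\mathbb C^D\to\mathbb C^n$ place a vector on $E$. For a law $\mu$ on $\mathbb R^D$, write $\varepsilon_\mu(\mathcal W)=\int\varepsilon(\mathcal W,\iota v)\,\mu(dv)$.

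**Lemma 2.** *There are real orthogonal $D\times D$ matrices $U_k,U_k'$ $(1\le k\le K)$, with at most three nonzeros per column, and compactly supported laws $\mu,\mu'$ on $\mathbb R^D$, with the following properties.*

*(a) For $\mu$-almost every $v$, some $U_kv$ is $s$-sparse. The same holds for $\mu'$ and the $U_k'$.*

*(b) The laws have the same moments through degree $T-2$. Their common second moment matrix $\Sigma_0$ is positive definite.*

*(c) There is $c_0>0$ such that $\varepsilon_\mu(\mathcal W)+\varepsilon_{\mu'}(\mathcal W)\ge c_0$ for every union of at most $2K-1$ unitary transforms.*

*Proof.* Split the $D$ coordinates into blocks of size two or three. Let $\mathbf a$ and $\mathbf b$ be the indicator vectors of the first and second coordinates of the blocks. Choose the $U_k$ to be generic block diagonal orthogonal matrices. Their $Q$ rows $w$ then have $w\cdot\mathbf a\ne0$ and distinct ratios $(w\cdot\mathbf b)/(w\cdot\mathbf a)$. Thus the $Q$ hyperplanes $w^\perp$ meet the line $\mathbf b+\mathbb R\mathbf a$ in distinct points.

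Let $G$ rotate the first two coordinates of every block by the same small nonzero angle, and put $U_k'=U_kG$. The matrix $G$ acts as a rotation on the plane spanned by $\mathbf a$ and $\mathbf b$. Passing from $U_k$ to $U_k'$ therefore moves all $Q$ intersection points slightly in the same direction, so the two sets of points interlace.

Interlacing persists for the lines $v_0+\mathbb R\mathbf a$, with $v_0$ in a small ball about $\mathbf b$ in $\mathbb R^D$. On such a line, let the intersection points be $v_0+t_i\mathbf a$, where $t_1<\dots<t_{2Q}$. The divided difference weights $\lambda_i=\prod_{l\ne i}(t_i-t_l)^{-1}$ alternate in sign and satisfy
$$\sum_i\lambda_if(t_i)=0\qquad\text{for all polynomials with }\deg f\le2Q-2 .$$
Give the $i$th point mass $2|\lambda_i|/\sum_l|\lambda_l|$. Each family of points then carries a probability measure, and the two measures agree on polynomials of degree at most $T-2$. Averaging over uniform $v_0$ in the ball defines $\mu$ and $\mu'$. This proves (a) and the moment identity in (b).

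Each of the $2Q$ hyperplanes carries a nonzero part of $\mu$ or $\mu'$ that is absolutely continuous on that hyperplane. Since $\mu$ involves at least two hyperplanes, $\Sigma_0$ is positive definite.

For (c), suppose that $\varepsilon_\mu(\mathcal W)+\varepsilon_{\mu'}(\mathcal W)=0$, and let $H$ be one of the hyperplanes. On a subset of $H$ of positive measure, some $W_k\iota v$ is supported on one fixed set of $s$ indices. By linearity, this holds on all of $H$. Say that $W_k$ *serves* $H$.

For each $k$, fix $D$ linearly independent rows of $W_k\iota$. If $W_k$ serves $H$, one of these $s+1$ rows vanishes on $H$. A nonzero row cannot vanish on two distinct hyperplanes, since they span the space. So each transform serves at most $D$ of the $2KD$ hyperplanes, and at least $2K$ transforms are needed. Continuity and compactness give $c_0>0$. ∎

Let $\nu$ be the law of $\xi V$, where $V\sim\mu$ and $\xi$ is an independent standard circular complex Gaussian. Define $\nu'$ from $\mu'$ in the same way. Odd moments of both laws vanish. Therefore *$\nu$ and $\nu'$ have the same moments through degree $T-1$*. Both laws integrate $e^{c\|z\|^2}$ for some $c>0$.

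### B. Two Random Images

Let $\ell=L/(2d)$. For $b\in\mathbb Z_\ell^2$, draw independent vectors $Z_b=\xi_bV_b$, either all from $\nu$ or all from $\nu'$. Set
$$x(2db+u)=\delta\,Z_b(u),\qquad u\in E,$$
and let $x$ vanish elsewhere. Here $\delta>0$ is a small constant.

Let $W_k$ act as $U_k$ on $E$ and as the identity on the other pixels. Under $\nu'$, use $U_k'$ instead. By Lemma 2(a), every patch at a position $2db$ is $s$-sparse in this union. If $r=d$, all other patches vanish, and $E$ may be arbitrary.

In the other case of (H), choose $E$ with at least three points on each side of $\mathcal S$, and with all nonzero differences of its points distinct. Such a set can be built greedily, placing the twelve side points first. Each new point must avoid the points $u_1+u_2-u_3$ and $(u_1+u_2)/2$ formed from earlier ones. This excludes at most $s^3+s^2<d$ positions.

A patch meets at most one copy of $E$. If it is not at a position $2db$, its support lies in $(E+h)\cap\mathcal S$ for some $h\ne0$. This set has at most $D-3$ points, and at most one of them lies in $E$. Applying $W_1$ therefore gives at most $(D-3)+2=s$ nonzeros. In both cases, (P1) has value zero almost surely.

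Conditionally on the $V_b$, each $x(v)$ and each $y(\omega)$ is centered Gaussian with variance at most $C\delta^2$. For small $\delta$, Markov's inequality shows that (1) and (2) hold together with probability at least $0.9$.

The function $\varepsilon(\mathcal W,z)$ is $C\|z\|_2^2$-Lipschitz in $\mathcal W$, which ranges over a compact set. The law of large numbers therefore applies uniformly in $\mathcal W$ to the $\ell^2\ge N/(4n)$ patches at positions $2db$. For large $p$, with probability at least $0.8$ under $\nu$,
$$x\in\mathcal X_p\quad\text{and}\quad\mathcal E(\mathcal W,x)\ge\frac{\delta^2}{4n}\Big(\varepsilon_\mu(\mathcal W)-\frac{c_0}4\Big)\ \text{ for all }\mathcal W. \tag{8}$$
Here $\mathcal W$ ranges over unions of at most $2K-1$ transforms. The same statement holds under $\nu'$ with $\mu'$.

### C. Indistinguishability

We first compare the two laws in the presence of auxiliary Gaussian noise. Write $\mathrm{TV}$ for total variation distance.

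**Lemma 3.** *For each $\sigma>0$, there are constants $c_\sigma,C_\sigma>0$ with the following property. Let $\{a_b\}$ be a finite family of vectors with $\|a_b\|_2^2\le c_\sigma$, and put $\Pi_{bb'}=a_b^Ha_{b'}$. Let $g$ be an independent standard circular Gaussian vector. The laws of*
$$Y=\sum_ba_b\otimes Z_b+\sigma g$$
*under $\nu$ and $\nu'$ satisfy $\mathrm{TV}\le C_\sigma\big(\sum_{b,b'}|\Pi_{bb'}|^T\big)^{1/2}$.*

*Proof.* By scaling, take $\sigma=1$. For a vector $h$, put $\Phi(h)=\exp(2\operatorname{Re}h^Hg-\|h\|_2^2)$. Gaussian integration gives
$$\mathbb Ef(g+h)=\mathbb E[f(g)\Phi(h)],\qquad\mathbb E[\Phi(h)\Phi(h')]=\exp(2\operatorname{Re}h^Hh').$$

Let $\Delta=\nu'-\nu$, and let the $Z_b$ be independent with law $\nu+t\Delta$, for $0\le t\le1$. For measurable $0\le f\le1$, differentiating the product measure gives
$$\frac d{dt}\mathbb E_tf(Y)=\sum_b\mathbb E_t\int f\big(Y+a_b\otimes(z-Z_b)\big)\,\Delta(dz)=\mathbb E_t[f(Y)\Psi],$$
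where
$$\Psi=\sum_b\int\Phi\big(a_b\otimes(z-Z_b)\big)\,\Delta(dz).$$
Averaging over $g$ first,
$$\mathbb E_t\Psi^2=\sum_{b,b'}\mathbb E_t\iint e^{w}\,\Delta(dz)\Delta(dz'),\qquad w=2\operatorname{Re}\big[\Pi_{bb'}(z-Z_b)^H(z'-Z_{b'})\big].$$

For $i<T$, the power $w^i$ is a polynomial of degree less than $T$ in $(z,\bar z)$, so it integrates to zero against $\Delta(dz)$. The Taylor remainder of $e^w$ is at most $|w|^Te^{|w|}$. Moreover,
$$|w|\le2|\Pi_{bb'}|\big(\|z\|^2+\|z'\|^2+\|Z_b\|^2+\|Z_{b'}\|^2\big),\qquad|\Pi_{bb'}|\le c_\sigma.$$
For small $c_\sigma$, the exponential moments of $\nu$ and $\nu'$ justify these integrations and bound the $(b,b')$ term by $C|\Pi_{bb'}|^T$, uniformly in $t$. Now use $|\frac d{dt}\mathbb E_tf(Y)|\le(\mathbb E_t\Psi^2)^{1/2}$ and integrate over $t$. ∎

We next remove the auxiliary noise by letting half of the image supply it for the other half.

Fix a mask $\Omega$, and let $\Omega_0$ be its reduction modulo $\ell$. Take the rows indexed by $\Omega_0$ of the unitary DFT on $\mathbb Z_\ell^2$, and call the columns of this submatrix $a_b$. Then
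$$\sum_ba_ba_b^H=I,\qquad\|a_b\|_2^2=\rho:=|\Omega_0|/\ell^2 .$$
The measurements are a function of $Y_0=\sum_ba_b\otimes Z_b$, since
$$y(\omega)=\delta p^{-1/2}\sum_{u\in E}\overline{\chi_\omega(u)}\sum_bZ_b(u)e^{-2\pi i\,\omega\cdot b/\ell}.$$
Define $\mathcal A(\Omega)=\sum_{b,b'}|\Pi_{bb'}|^T$ for these vectors $a_b$.

**Lemma 4.** *Uniformly over masks, the laws of $Y_0$ under $\nu$ and $\nu'$ satisfy $\mathrm{TV}\le C\mathcal A(\Omega)^{1/2}+o(1)$ as $p\to\infty$.*

*Proof.* We may assume $\Omega\ne\emptyset$ and $\mathcal A\le1$. The diagonal terms give $\ell^2\rho^T\le1$, so $\rho\le\ell^{-2/T}$.

Split the sites $b$ into sets $B_1$ and $B_2$ by independent fair coins. We first change the law on $B_1$ from $\nu$ to $\nu'$, and then the law on $B_2$.

For the first change, condition on the coins and on $\{V_b\}_{b\in B_2}$. The contribution of $B_2$ to $Y_0$ is then circular Gaussian, with covariance
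$$\Sigma=\sum_b\mathbf 1\{b\in B_2\}\,(a_ba_b^H)\otimes(V_bV_b^T).$$
Before conditioning, the summands are independent and positive semidefinite, with norm at most $C\rho$. Their sum has mean $\frac12I\otimes\Sigma_0$.

The matrix Chernoff bound [17] applies to a sum of independent positive semidefinite $h\times h$ matrices of norm at most $\beta$. If the mean of the sum has least eigenvalue $\lambda$, then the least eigenvalue of the sum exceeds $\lambda/2$, except with probability $he^{-\lambda/(8\beta)}$. Set $\sigma^2=\lambda_{\min}(\Sigma_0)/4$. We obtain $\Sigma\succeq\sigma^2I$, except with probability at most $D\ell^2e^{-c/\rho}=o(1)$.

On this event, the contribution of $B_2$ has the law of $\sigma g$ plus an independent Gaussian vector. Adding an independent vector cannot increase total variation. For large $p$, Lemma 3 applied to $B_1$ therefore bounds the effect of the first change by $C\mathcal A^{1/2}+o(1)$.

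The second change is treated in the same way, with $B_1$ supplying the noise. ∎

### D. Completion of the Proof

For a mask independent of the image, Lemma 4 bounds the total variation between the two laws of the mask and its measurements by $C(\mathbb E\mathcal A)^{1/2}+o(1)$.

In case (ii), let $|\Omega|\le m$. The matrix $\Pi$ is a projection of rank $|\Omega_0|$, with entries bounded by $\rho$. Hence
$$\mathcal A\le\rho^{T-2}|\Omega_0|\le Cm^{T-1}/p^{T-2}.$$

In case (i), $\Omega_0$ contains each frequency independently, with a common probability of at most $m/\ell^2$. We have
$$\Pi_{bb'}=\ell^{-2}\sum_{\omega\in\Omega_0}e^{2\pi i\,\omega\cdot(b-b')/\ell}.$$
Its mean is zero for $b\ne b'$ and at most $m/\ell^2$ for $b=b'$. Rosenthal's inequality [18] states that independent centered variables satisfy
$$\mathbb E\Big|\sum_i X_i\Big|^T\le C_T\Big[\Big(\sum_i\mathbb E|X_i|^2\Big)^{T/2}+\sum_i\mathbb E|X_i|^T\Big].$$
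It gives $\mathbb E|\Pi_{bb'}-\mathbb E\Pi_{bb'}|^T\le Cm^{T/2}\ell^{-2T}$. Summing over $b,b'$,
$$\mathbb E\mathcal A\le C\Big(\frac{m^T}{p^{T-1}}+\frac{m^{T/2}}{p^{T-2}}\Big).$$
For $m\le p^{1-1/T}$, the second term is at most $p^{(3-T)/2}\to0$.

In both cases, a small enough constant $c$ in the theorem makes $\mathrm{TV}\le0.2$ for large $p$.

Consider any estimator and the event $\mathcal B=\{\varepsilon_\mu(\hat{\mathcal W})\ge c_0/2\}$. On its complement, $\varepsilon_{\mu'}(\hat{\mathcal W})\ge c_0/2$ by Lemma 2(c). Since $\mathbb P_\nu(\mathcal B)+\mathbb P_{\nu'}(\mathcal B^c)\ge0.8$, one of these probabilities is at least $0.4$. Intersecting with (8) shows that, under one of the two laws,
$$x\in\mathcal X_p\quad\text{and}\quad\mathcal E(\hat{\mathcal W},x)\ge\frac{\delta^2c_0}{16n}$$
with probability at least $0.2$. This proves the theorem under (H).

If (H) fails and $K\ge3$, repeat the argument with $K-1$ in place of $K$, choosing $\delta$ so that the original condition (1) still holds. Take any $E$ containing two opposite corners of $\mathcal S$. Every nonzero shift moves one of these corners out of $\mathcal S$. Each patch not at a position $2db$ therefore has at most $s$ nonzero pixels, and is sparsified by taking the identity as the $K$th transform. Lemma 2(c) covers estimators with up to $2K-3\ge K$ transforms, as required. ∎

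## Appendix C: Proof of Proposition 1

Let $x(2db)=\delta\xi_b$ for $b\in\mathbb Z_\ell^2$, with independent standard circular Gaussians $\xi_b$, and let $x$ vanish elsewhere. Every patch has at most one nonzero pixel. As in Appendix B, $x\in\mathcal X_p$ with probability at least $0.9$ when $\delta$ is small.

Since $m\le\ell^2/4$, we have $|\Omega|\le\ell^2/2$ with probability at least $1/2$. On this event, conditionally on the data, $\xi$ has a standard Gaussian component in a subspace of dimension at least $\ell^2/2$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence any estimate of $\xi$ has squared error at least $\ell^2/4$, with conditional probability $1-o(1)$.

For large $p$, it follows that with probability at least $0.3$ we have both $x\in\mathcal X_p$ and $\|\hat x-x\|_2^2\ge\delta^2p/(16n)$. ∎
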